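\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sn}[1]{\left\|#1\right\|_{L^\infty}}
\newcommand{\gn}[1]{\left\|#1\right\|_{\gamma}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\Large\bfseries Lipschitz optimal feedback and size-independent convergence to the global optimum in distributed MPC of control-affine networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}
Nonlinear distributed model predictive control (DMPC) is commonly analyzed under two separate hypotheses: the optimal feedback is Lipschitz, and the distributed optimizer converges linearly. This paper shows that, for suitably damped iterations, the first implies the second. It considers continuous-time control-affine networks of bounded degree with convex input constraints and strongly convex input costs. The optimal control problem may be nonconvex. Suppose that the optimal feedback is Lipschitz near the reachable states for all remaining horizons. Then a neighbor-to-neighbor iteration whose step size grows exponentially along the horizon converges R-linearly, from every initial guess, to the global minimizer. Hypothesis and conclusion use the same norm, which may be the Euclidean norm or the maximum over the agents. The constants are exponential in the horizon, but do not depend on the number of agents or, beyond its degree, on the graph. On regions that are invariant under all admissible controls, Lipschitz feedback, this convergence, and exponential spatial decay of sensitivities are equivalent. Global convergence is also proved for ADMM with a time-dependent penalty and a damped control, provided that its local problems are solvable. Finally, if the regularity holds near the optimal trajectories from a star-shaped set, a fixed number of iterations from a cold start preserves exponential stability of the centralized MPC.

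\section{Introduction}

In cooperative DMPC, the agents of a network solve a common optimal control problem (OCP) by exchanging trajectories with their neighbors \cite{Scattolini,Stewart}. Only finitely many exchanges fit into a sampling step. The basic questions are whether they bring the agents close to the centralized solution, and whether their number must grow with the network.

For nonlinear continuous-time systems, Bestler and Graichen \cite{BG} proved that a fixed number of iterations of the alternating direction method of multipliers (ADMM) is stabilizing. They use two kinds of hypotheses. The first is regularity: the optimal cost is twice differentiable and the optimal feedback is Lipschitz \cite[Assumption~2]{BG}. The second is that the iterates are bounded and converge linearly in $L^\infty$ to the optimal solution \cite[Assumptions~4--6]{BG}. No proof of the latter was available for nonlinear couplings, and scalability was examined by simulation. The same pair of hypotheses underlies the theory of real-time iterations \cite{Zanelli}.

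Later convergence results concern stationary points or neighborhoods of a solution. Convergence of continuous-time ADMM to first-order conditions is shown for certain system classes in \cite{PVGadmm}. For nonconvex constraints in finite dimensions, stationarity of cluster points is proved in \cite{LiYuan,FixedADMM}, and \cite{FixedADMM} obtains linear rates under a Kurdyka--\L{}ojasiewicz condition. The decentralized real-time iteration of \cite{Stomberg} requires second-order conditions and a guess near the solution. Sensitivity-based schemes are analyzed in \cite{PVG24,PVG26}, in the latter work under a coercivity condition.

Scalability is closely tied to the decay of sensitivities with the graph distance. This decay is known locally for nonlinear programs under uniform second-order conditions \cite{SAZ}. It is also known for the linear-quadratic regulator, where it yields near-optimal distributed controllers on graphs of subexponential growth \cite{Shin}. Continuous time and nonlinear constrained problems are posed as open questions in \cite[Remarks~3.10 and~3.11]{Shin}. A recent step in this direction treats the zero solution for decoupled nonlinear dynamics \cite{GrueneSperl}.

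The present paper derives convergence from regularity. The systems are control-affine, with bounded degree, convex input constraints and strongly convex input costs. The regularity hypothesis is that the gradient of the value function is Lipschitz for all remaining horizons. No convexity in the states, weak coupling, short horizon, or growth condition on the graph is imposed. The results are as follows.
\begin{itemize}
\item If the hypothesis holds on the reachable states, a damped forward-backward sweep converges linearly to the \emph{global} minimizer from \emph{every} initial guess. The constants are independent of the number of agents, also when regularity and error are measured by the worst agent (Theorem~\ref{th:sweep}).
\item The same holds for the ADMM of \cite{BG} after two changes, a time-dependent penalty and a damped control, whenever the local problems are solvable (Theorem~\ref{th:admm}).
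\item On invariant regions, the hypothesis is also necessary for this convergence, and it is equivalent to exponential spatial decay of sensitivities (Theorem~\ref{th:equiv}).
\item For closed-loop stability, the hypothesis is needed only near the optimal trajectories from a star-shaped set. A fixed number of iterations then retains the given domain of the centralized MPC, and almost its decay rate and overshoot (Theorem~\ref{th:mpc}).
\end{itemize}
The key device is to update late parts of the horizon much faster than early parts. The tail then behaves as if it were already optimal, so the iteration carries out dynamic programming without representing the value function. A constant step size in the classical sweep does not give size-independent bounds for the worst agent, even for a linear-quadratic problem (Section~\ref{ex:tree}).

The sweep itself is the classical method of successive approximations \cite{CL}, whose undamped form converges on short horizons \cite{McAsey,Graichen12}. The closest precursor of the argument comes from forward-backward stochastic equations. There, a Lipschitz decoupling field is used to pass from short to long horizons \cite{Delarue}, and Chassagneux, Crisan and Delarue \cite{CCD} turn this into recursively nested Picard iterations. The damping used here can be viewed as a single-loop version of that recursion, which each agent can execute with its own model. The link between smooth value functions and optimality of extremals is classical \cite{CF}.

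Section~\ref{sec:problem} states the problem and the regularity hypothesis. Section~\ref{sec:schemes} describes the two schemes, and Section~\ref{sec:results} contains the convergence and stability analysis. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:concl}.

The Euclidean norm is $|\cdot|$. For a stacked vector $x=[x_i]_{i\in\V}$, the norm $\norm{x}_\nu$ is the $\ell^\nu$-norm of $(|x_i|)_{i\in\V}$. One exponent $\nu\in[1,\infty]$ is fixed and $\norm{x}:=\norm{x}_\nu$. The main cases are $\nu=2$ and $\nu=\infty$. For trajectories, $\sn{x}=\operatorname{ess\,sup}_\tau\norm{x(\tau)}$, and the norm of a tuple of trajectories is the largest norm of its members. The restriction of $x$ to the agents in $S\subseteq\V$ is $x_S$.

\section{System description and regularity of the centralized solution}
\label{sec:problem}

\subsection{Problem formulation}

The agents $i\in\V=\{1,\dots,N\}$ are the nodes of a connected undirected graph. Agent $i$ has the neighbors $\N_i$, and $\bar\N_i=\N_i\cup\{i\}$. Its dynamics are
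\begin{equation}\label{eq:dyn}
\dot x_i=f_i(x_i,u_i,v_i)=f_i^0(x_i,v_i)+G_i(x_i,v_i)u_i,\qquad v_i=[x_j]_{j\in\N_i},\qquad u_i\in U_i .
\end{equation}
Directed couplings are included, since $f_i$ need not depend on all of $v_i$. The stacked system is $\dot x=F(x,u)$ with $x\in\R^n$ and $u\in U=\prod_iU_i$. A measurable control with values in $U$ is called admissible. For an initial time $t\in[0,T]$ and state $x_0$, the OCP is to minimize
\begin{equation}\label{eq:ocp}
J(u;t,x_0)=\sum_{i\in\V}\Big(V_i(x_i(T))+\int_t^T l_i(x_i,v_i)+r_i(u_i)\dd\tau\Big)
\end{equation}
over admissible controls, subject to \eqref{eq:dyn} and $x(t)=x_0$. Its value is $W(t,x_0)$, and $V=\sum_iV_i$. The MPC uses $t=0$.

\begin{assumption}\label{as:data}
There are constants $d,L_0\ge1$ such that the following holds for all $i\in\V$.
\begin{itemize}
\item $|\N_i|\le d$. The set $U_i$ is compact and convex, contains $0$, and lies in the ball of radius $L_0$.
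\item $l_i,r_i,V_i$ are nonnegative and vanish at the origin, and $f_i(0,0,0)=0$. The function $r_i$ is continuous and strongly convex with modulus $1/L_0$.
\item $G_i$ is bounded by $L_0$. The maps $f_i$, $G_i$, $\partial f_i/\partial(x_i,v_i)$, $\nabla l_i$ and $\nabla V_i$ exist and are $L_0$-Lipschitz for $u_i\in U_i$.
\end{itemize}
\end{assumption}

Define $H_i=l_i+r_i+\lambda_i^\top f_i$ and the Hamiltonian $H=\sum_iH_i$. The unique minimizer of $H_i$ over $U_i$ is $\hat u_i(x_i,v_i,\lambda_i)$, and $\hat u(x,\lambda)$ stacks these minimizers. An optimal control exists by Filippov's theorem. By the maximum principle, every optimal triple $\zeta^*=(u^*,x^*,\lambda^*)$ solves
\begin{equation}\label{eq:pmp}
u=\hat u(x,\lambda),\qquad \dot x=F(x,u),\quad x(t)=x_0,\qquad -\dot\lambda=H_x(x,u,\lambda),\quad\lambda(T)=\nabla V(x(T)).
\end{equation}
In particular, $u^*$ can be taken continuous.

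A \emph{region} is a relatively open set $\X=\{(t,x):x\in X_t\}\subset[0,T]\times\R^n$ on which $\norm{x}_\infty\le\bar x$. It is \emph{invariant} if every admissible trajectory that starts in $\X$ stays in $\X$. We have $\norm{F(x,u)}_\infty\le K_0(1+\norm{x}_\infty)$ with $K_0=K_0(L_0,d)$. Hence the boxes
\begin{equation}\label{eq:box}
X_t=\{x:\norm{x}_\infty<(1+\bar x_0)e^{K_0t}-1\},\qquad \bar x_0>0,
\end{equation}
form an invariant region.

By Gronwall's inequality in the norm $\norm{\cdot}_\infty$, all optimal triples that start in $\X$ satisfy $\norm{\lambda^*(\tau)}_\infty\le\Lambda$, where $\Lambda$ depends only on $L_0,d,T,\bar x$. There is an $L\ge1$, depending on the same quantities, such that
\begin{equation}\label{eq:lip}
\begin{aligned}
\norm{F(x,u)-F(x',u')}&\le L(\norm{x-x'}+\norm{u-u'}),\\
\norm{\nabla V(x)-\nabla V(x')}&\le L\norm{x-x'},\\
\norm{H_x(x,u,\lambda)-H_x(x',u',\lambda')}&\le L(\norm{x-x'}+\norm{u-u'}+\norm{\lambda-\lambda'}),\\
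\norm{\hat u(x,\lambda)-\hat u(x',\lambda')}&\le L(\norm{x-x'}+\norm{\lambda-\lambda'})
\end{aligned}
\end{equation}
for all $x,x',\lambda$, all $u,u'\in U$, and $\norm{\lambda'}_\infty\le\Lambda$; see Appendix~\ref{app:lip}. Only one of the two costates has to be bounded.

\subsection{Regularity of the centralized solution}

\begin{assumption}\label{as:reg}
For each $t$, the function $W(t,\cdot)$ is differentiable on $X_t$. Its gradient $p(t,\cdot)$ satisfies $\norm{p(t,x)-p(t,x')}\le M\norm{x-x'}$ for all $x,x'\in X_t$, with some $M\ge1$.
\end{assumption}

This is the counterpart of \cite[Assumption~2]{BG}. It asks for one derivative that is Lipschitz instead of two continuous ones, but it does so for every remaining horizon $T-t$. On invariant regions it is equivalent to Lipschitz continuity of the optimal feedback, see Theorem~\ref{th:equiv}.

From now on, $K$ denotes constants that depend only on $L_0,d,T,\bar x,M$ and may change from line to line. They do not otherwise depend on $N$ or on the graph.

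For an optimal triple from $(t,x_0)$, the function $J(u^*;t,\cdot)-W(t,\cdot)$ is nonnegative and vanishes at $x_0$, and the gradient of $J(u^*;t,\cdot)$ at $x_0$ is $\lambda^*(t)$. Tails of optimal solutions are optimal. Therefore,
\begin{equation}\label{eq:sens}
\lambda^*(\tau)=\nabla_xW(\tau,x^*(\tau))\quad\text{whenever this gradient exists.}
\end{equation}
Under Assumption~\ref{as:reg}, the optimal feedback on $\X$ is thus $\kappa(t,x)=\hat u(x,p(t,x))$, which is $2LM$-Lipschitz in $x$. An optimal triple solves the differential equations in \eqref{eq:pmp} with the initial value $(x_0,p(t,x_0))$. By \eqref{eq:lip} and Gronwall's inequality, it is unique and
\begin{equation}\label{eq:sollip}
\sn{\zeta^*(\cdot;t,x_0)-\zeta^*(\cdot;t,x_0')}\le K\norm{x_0-x_0'},\qquad x_0,x_0'\in X_t .
\end{equation}

Fix $(t,x_0)\in\X$. For an admissible control $u$, let $\xi$ be the trajectory of the coupled system from $(t,x_0)$. If the graph of $\xi$ lies in $\X$, define
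\begin{equation}\label{eq:w}
\pi(\tau)=p(\tau,\xi(\tau)),\qquad w(\tau)=u(\tau)-\kappa(\tau,\xi(\tau)).
\end{equation}
Thus $w$ compares $u$ with the optimal feedback at the state that $u$ actually produces. These quantities serve the analysis only. The next lemma shows that $\pi$ solves the adjoint equation of $u$ up to an error of order $w$.

\begin{lemma}\label{lem:pi}
Suppose that Assumptions~\ref{as:data} and~\ref{as:reg} hold and that the graph of $\xi$ lies in $\X$. Then $\pi$ is Lipschitz, $\norm{\pi(\tau)}_\infty\le\Lambda$, $\pi(T)=\nabla V(\xi(T))$, and
\begin{equation}\label{eq:pi}
\norm{\dot\pi+H_x(\xi,u,\pi)}\le2LM\norm{w}\qquad\text{a.e.}
\end{equation}
If the graph of $x^*$ also lies in $\X$, then
\begin{equation}\label{eq:equivnorm}
\sn{(u-u^*,\xi-x^*,\pi-\lambda^*)}\le K\sn{w},\qquad \sn{w}\le K\sn{u-u^*}.
\end{equation}
\end{lemma}

\begin{proof}
The terminal value follows from $W(T,\cdot)=V$, and the bound on $\pi$ follows from \eqref{eq:sens}. For $\tau<T$, let $(\tilde u,\tilde x,\tilde\lambda)$ be the optimal triple from $(\tau,\xi(\tau))$. The graph of $\xi$ is a compact subset of $\X$, and all velocities are bounded. Hence $(\tau+h,\tilde x(\tau+h))\in\X$ for $0\le h\le\min\{h_0,T-\tau\}$, with $h_0>0$ independent of $\tau$. By \eqref{eq:sens}, $\tilde\lambda(\tau)=\pi(\tau)$ and
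\[
\norm{\pi(\tau+h)-\tilde\lambda(\tau+h)}\le M\norm{\xi(\tau+h)-\tilde x(\tau+h)} .
\]
The right-hand side is $O(h)$ and $\dot{\tilde\lambda}$ is bounded, both uniformly in $\tau$. So $\pi$ is Lipschitz. Now divide by $h$ and let $h\to0$. Since $\tilde u$ is continuous with $\tilde u(\tau)=\kappa(\tau,\xi(\tau))$, we obtain for almost every $\tau$
\[
\norm{\dot\pi+H_x(\xi,\kappa(\tau,\xi),\pi)}\le M\norm{F(\xi,u)-F(\xi,\kappa(\tau,\xi))}\le LM\norm{w}.
\]
Replacing $\kappa(\tau,\xi)$ by $u$ in $H_x$ adds at most $L\norm w$, which proves \eqref{eq:pi}.

For \eqref{eq:equivnorm}, use $u-u^*=w+\kappa(\tau,\xi)-\kappa(\tau,x^*)$ and $\norm{\pi-\lambda^*}\le M\norm{\xi-x^*}$. Gronwall's inequality bounds $\sn{\xi-x^*}$ by $K\sn{w}$ and also by $K\sn{u-u^*}$.
\end{proof}

\section{Decomposition and damped schemes}
\label{sec:schemes}

Both schemes use a step size that grows along the horizon,
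\begin{equation}\label{eq:eta}
\eta(\tau)=\eta_T\,e^{-2\gamma(T-\tau)},\qquad 0<\eta_T\le1,\quad\gamma>0 .
\end{equation}

\subsection{Distributed sweep}

Let $\eta_T=1$. Agent $i$ stores the trajectories $\zeta_i=(u_i,x_i,\lambda_i)$ on $[t,T]$.

\medskip\hrule\smallskip
\noindent\textbf{1) Initialization.} Choose an admissible $u_i^0$ and continuous $x_i^0,\lambda_i^0$. Set $q=1$.

\noindent\textbf{2) Exchange.} Send $x_i^{q-1}$ to the neighbors and form $v_i^{q-1}$. Evaluate $\partial H_i/\partial x_j$ along $(x_i,u_i,v_i,\lambda_i)^{q-1}$ and send it to agent $j\in\N_i$.

\noindent\textbf{3) Local update.} With all right-hand sides evaluated at iterate $q-1$, compute
\begin{equation}\label{eq:sweep}
\begin{aligned}
u_i^q(\tau)&=u_i(\tau)+\eta(\tau)\big(\hat u_i(x_i,v_i,\lambda_i)(\tau)-u_i(\tau)\big),\\
x_i^q(\tau)&=x_{0,i}+\int_t^\tau f_i(x_i,u_i,v_i)\dd s,\\
\lambda_i^q(\tau)&=\nabla V_i(x_i(T))+\int_\tau^T\sum_{j\in\bar\N_i}\frac{\partial H_j}{\partial x_i}\dd s .
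\end{aligned}
\end{equation}
Increment $q$ and return to 2).
\smallskip\hrule\medskip

Each agent uses only its own model, and all controls $u^q$ are admissible. The fixed points are the solutions of \eqref{eq:pmp}. The new iterate of agent $i$ depends only on $x_{0,i}$ and on old iterates within graph distance two.

\subsection{Damped ADMM}

Let $t=0$, $\eta_T=1/\gamma\le 1$, and $\rho(\tau)=1/\eta(\tau)$. As in \cite{BG}, $v_i=[v_{ji}]_{j\in\N_i}$ now consists of local copies of the neighboring states. Write $y_{ii}=x_i$ and $y_{ji}=v_{ji}$. The consistency constraints $z_j=y_{ji}$, $i\in\bar\N_j$, have the multipliers $\mu_{ji}$. In iteration $q$, agent $i$ solves
\begin{equation}\label{eq:local}
\begin{aligned}
\min_{\tilde u_i,v_i}\quad&V_i(x_i(T))+\int_0^Tl_i(x_i,v_i)+\eta\,r_i(\tilde u_i)\\
&\qquad\qquad+\sum_{j\in\bar\N_i}\Big((\mu_{ji}^{q-1})^\top(z_j^{q-1}-y_{ji})+\frac\rho2|z_j^{q-1}-y_{ji}|^2\Big)\dd\tau\\
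\text{s.t.}\quad&\dot x_i=f_i(x_i,u_i,v_i),\quad x_i(0)=x_{0,i},\quad u_i=(1-\eta)u_i^{q-1}+\eta\tilde u_i,\quad\tilde u_i\in U_i .
\end{aligned}
\end{equation}
This yields $u_i^q$ and $y_{ji}^q$. The remaining updates are
\begin{equation}\label{eq:zmu}
z_j^q=\frac1{|\bar\N_j|}\sum_{i\in\bar\N_j}y_{ji}^q,\qquad\mu_{ji}^q=\mu_{ji}^{q-1}+\rho\,(z_j^q-y_{ji}^q).
\end{equation}
The initial control is admissible, $z^0$ and $\mu^0$ are bounded, and $\sum_{i\in\bar\N_j}\mu_{ji}^0=0$. The updates preserve this last identity. Setting $\eta\equiv1$ in \eqref{eq:local} and taking $\rho$ constant would give the iteration of \cite{BG}.

Let $h_{ji}=\partial H_i/\partial y_{ji}$ and $g_{ji}=\mu_{ji}^{q-1}+\rho(z_j^{q-1}-y_{ji})$. Besides the constraints, the first-order conditions of \eqref{eq:local} are
\begin{equation}\label{eq:localpmp}
\tilde u_i=\hat u_i(x_i,v_i,\lambda_i),\qquad g_{ji}=h_{ji}\ \ (j\in\N_i),\qquad-\dot\lambda_i=h_{ii}-g_{ii},\quad\lambda_i(T)=\nabla V_i(x_i(T)).
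\end{equation}
The optimal multipliers $\mu^*$ are defined by $\mu_{ji}^*=h_{ji}$ along $\zeta^*$ for $i\ne j$, and $\mu_{jj}^*=-\sum_{i\in\N_j}\mu_{ji}^*$. Vectors indexed by pairs $(j,i)$ are normed by treating $[y_{ji}]_{i\in\bar\N_j}$ as the block of agent $j$.

\section{Convergence and distributed MPC stability}
\label{sec:results}

\subsection{Preliminaries}

Errors are measured in the weighted norm $\gn{y}=\operatorname{ess\,sup}_\tau e^{\gamma\tau}\norm{y(\tau)}$. This weight makes backward integration small and would normally make forward integration large. The step size \eqref{eq:eta} reverses the weight for the forward equations, so that both become small at once.

\begin{lemma}\label{lem:volterra}
For every bounded measurable $y$,
\begin{equation}\label{eq:volterra}
\gn{\int_\cdot^Ty\dd s}\le\frac1\gamma\gn{y},\qquad\gn{\frac1\eta\int_t^\cdot y\dd s}\le\frac1\gamma\gn{\frac y\eta}.
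\end{equation}
If $\gamma\ge2L$ and $u,u^+$ are admissible controls with trajectories $\xi,\xi^+$ from $(t,x_0)$, then
\begin{equation}\label{eq:dxi}
\gn{(\xi^+-\xi)/\eta}\le\frac{2L}\gamma\gn{(u^+-u)/\eta}.
\end{equation}
\end{lemma}

\begin{proof}
The bounds \eqref{eq:volterra} follow from $\int_\tau^Te^{-\gamma s}\dd s\le e^{-\gamma\tau}/\gamma$ and $\int_t^\tau\eta(s)e^{-\gamma s}\dd s\le\eta(\tau)e^{-\gamma\tau}/\gamma$. Apply the second one to $y=F(\xi^+,u^+)-F(\xi,u)$ and use \eqref{eq:lip}. The term containing $\xi^+-\xi$ has the factor $L/\gamma\le1/2$ and can be absorbed on the left.
\end{proof}

\subsection{Convergence results}

The \emph{$\delta$-tube} of $x^*$ is the set of all $(\tau,x)$ with $\tau\in[t,T]$ and $\norm{x-x^*(\tau)}\le\delta$.

\begin{theorem}\label{th:sweep}
Suppose that Assumptions~\ref{as:data} and~\ref{as:reg} hold. Let $\gamma\ge200L^3M$ and $C=1-\frac12e^{-2\gamma T}$. There are $C_0,c>0$, depending only on $L_0,d,T,\bar x,M,\gamma$, with the following property. For $(t,x_0)\in\X$ with the globally optimal triple $\zeta^*$, the iterates \eqref{eq:sweep} satisfy
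\begin{equation}\label{eq:conv}
\sn{\zeta^q-\zeta^*}\le C_0C^q\sn{\zeta^0-\zeta^*},\qquad q\ge0,
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] All admissible trajectories from $(t,x_0)$ stay in $\X$, and $\zeta^0$ is arbitrary.
\item[(ii)] The $\delta$-tube of $x^*$ lies in $\X$, and $\sn{\zeta^0-\zeta^*}\le c\,\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\zeta=(u,x,\lambda)$ be an iterate and $\zeta^+$ the next one. Assume first that the trajectories $\xi,\xi^+$ generated by $u,u^+$ lie in $\X$. With \eqref{eq:w}, define
\[
\Phi=\max\Big\{\gn{w},\ 32L^2\gn{(x-\xi)/\eta},\ 8L\gn{\lambda-\pi}\Big\},
\]
and define $\Phi^+$ in the same way from $\zeta^+$. We show that $\Phi^+\le C\Phi$.

Since $\eta\le1$,
\begin{equation}\label{eq:quarter}
L\big(\gn{x-\xi}+\gn{\lambda-\pi}\big)\le\Phi/4 .
\end{equation}
Hence $\chi=\hat u(x,\lambda)-\hat u(\xi,\pi)$ satisfies $\gn\chi\le\Phi/4$. The control update reads $u^+-u=\eta(\chi-w)$, so \eqref{eq:dxi} gives
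\begin{equation}\label{eq:step}
\gn{(\xi^+-\xi)/\eta}\le\frac{3L}\gamma\Phi .
\end{equation}

\emph{Control.} We have
\[
w^+=(1-\eta)w+\eta\chi-\big(\kappa(\tau,\xi^+)-\kappa(\tau,\xi)\big).
\]
By \eqref{eq:step}, the last term also carries the factor $\eta(\tau)$. Therefore, for almost every $\tau$,
\[
e^{\gamma\tau}\norm{w^+(\tau)}\le(1-\eta(\tau))\Phi+\eta(\tau)\Big(\frac14+\frac{6L^2M}\gamma\Big)\Phi\le\Big(1-\frac{\eta(\tau)}2\Big)\Phi\le C\Phi .
\]

\emph{State.} We have $x^+-\xi^+=\int_t^\cdot\big(F(x,u)-F(\xi,u)\big)\dd s-(\xi^+-\xi)$. By \eqref{eq:volterra} and \eqref{eq:step},
\[
32L^2\gn{(x^+-\xi^+)/\eta}\le\frac{L+96L^3}\gamma\Phi\le\frac\Phi2 .
\]

\emph{Costate.} By Lemma~\ref{lem:pi},
\begin{align*}
\lambda^+-\pi^+={}&\nabla V(x(T))-\nabla V(\xi(T))+\int_\cdot^T\big(H_x(x,u,\lambda)-H_x(\xi,u,\pi)\big)\dd s\\
&+\int_\cdot^T\big(H_x(\xi,u,\pi)+\dot\pi\big)\dd s-(\pi^+-\pi).
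\end{align*}
Consider the four terms in the norm $\gn\cdot$. The terminal difference is at most $L\gn{x-\xi}\le\Phi/(32L)$. The first integral is at most $\Phi/(4\gamma)$ by \eqref{eq:quarter}. The second integral is at most $2LM\Phi/\gamma$ by \eqref{eq:pi}. The last term is at most $3LM\Phi/\gamma$ by \eqref{eq:step}. Hence
\[
8L\gn{\lambda^+-\pi^+}\le\Big(\frac14+\frac{42L^2M}\gamma\Big)\Phi\le\frac\Phi2 .
\]
As $C\ge1/2$, this proves $\Phi^+\le C\Phi$.

By \eqref{eq:equivnorm}, each of $\Phi$ and $\sn{\zeta-\zeta^*}$ is bounded by a constant multiple of the other. The constant has the dependence stated in the theorem. Thus \eqref{eq:conv} holds at iteration $q$ provided that $x^*$ and $\xi^0,\dots,\xi^q$ lie in $\X$. This is automatic in case (i).

In case (ii), proceed by induction. We always have $\sn{\xi^q-x^*}\le K\sn{u^q-u^*}$, so $\xi^0$ lies in the tube if $c$ is small. Suppose that $\xi^0,\dots,\xi^{q-1}$ lie in the tube. Then \eqref{eq:conv} holds at $q-1$, and \eqref{eq:lip} gives $\sn{u^q-u^*}\le2L\sn{\zeta^{q-1}-\zeta^*}\le2LC_0c\,\delta$. Hence $\xi^q$ lies in the tube if $2LKC_0c\le1$.
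\end{proof}

The proof never uses a decrease of the cost. The cost is a sum over the agents and gives no size-independent bound for a single agent, which is why this matters for $\nu=\infty$.

The next theorem gives the boundedness and R-linear convergence postulated in \cite[Assumptions~4 and~6]{BG} for the damped ADMM, with the control included in the iterate. As in \cite{BG}, the local problems are presumed to be solvable, but stationary points suffice. Minimizers exist, for instance, if $f_i=f_i^0(x_i)+A_iv_i+G_i(x_i)u_i$ and $l_i$ does not depend on $v_i$, by the direct method.

\begin{theorem}\label{th:admm}
Suppose that Assumptions~\ref{as:data} and~\ref{as:reg} hold and that all admissible trajectories from $(0,x_0)$ stay in $\X$. There is a $\gamma_0$, depending only on $L_0,d,T,\bar x,M$, such that the following holds for $\gamma\ge\gamma_0$. For every initialization, every sequence generated by \eqref{eq:zmu} and bounded solutions of the first-order conditions \eqref{eq:localpmp} satisfies
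\[
\sn{(u^q-u^*,\,z^q-x^*,\,\mu^q-\mu^*)}\le C_0\Big(1-\frac{e^{-2\gamma T}}{2\gamma}\Big)^q\sn{(u^0-u^*,\,z^0-x^*,\,\mu^0-\mu^*)} .
\]
The constant $C_0$ depends only on $L_0,d,T,\bar x,M,\gamma$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:admm}.
\end{proof}

\subsection{Necessity and spatial decay}

\begin{theorem}\label{th:equiv}
Suppose that Assumption~\ref{as:data} holds and that $\X$ is invariant. Then the following statements are equivalent.
\begin{enumerate}
\item[(a)] \emph{Lipschitz feedback.} There is a map $\kappa$ on $\X$, Lipschitz in $x$ uniformly in $t$, such that all optimal solutions starting in $\X$ satisfy $u^*(\tau)=\kappa(\tau,x^*(\tau))$.
\item[(b)] \emph{Regular value function.} Assumption~\ref{as:reg} holds.
\item[(c)] \emph{Global linear convergence.} There are $\gamma,C_0>0$ and $C\in(0,1)$ such that the sweep satisfies \eqref{eq:conv} for all $(t,x_0)\in\X$, all optimal triples, and all initial guesses.
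\item[(d)] \emph{Spatial decay.} There are $C_1>0$ and $\theta\in(0,1)$ with the following property. Let $S\subseteq\V$, let $\ell\ge0$ be an integer, and let $x_0,x_0'\in X_t$ agree at all agents whose distance from $S$ is less than $\ell$. Then the corresponding optimal triples satisfy
\[
\sn{(\zeta^*-\zeta'^*)_S}\le C_1\theta^\ell\norm{x_0-x_0'}.
\]
\end{enumerate}
The constants in each statement can be bounded in terms of those in any other statement and of $L_0,d,T,\bar x$. In particular, if one statement holds uniformly for a family of networks with common $L_0,d,T,\bar x$, then all of them do.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Apply Gronwall's inequality to the closed loop and then backwards to the adjoint equation. This shows that the optimal triple is unique and Lipschitz in $x_0\in X_t$. So $p(t,x_0):=\lambda^*(t)$ is well defined and Lipschitz. The function $W(t,\cdot)$ is locally Lipschitz, being an infimum of locally uniformly Lipschitz functions. By \eqref{eq:sens}, its gradient equals the continuous function $p(t,\cdot)$ almost everywhere. Hence it is continuously differentiable with this gradient.

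(b)$\Rightarrow$(c) is Theorem~\ref{th:sweep}(i).

(c)$\Rightarrow$(d). Run the sweep for the initial state $x_0$ from the guess $\zeta^0=\zeta'^*$, which is a fixed point for the initial state $x_0'$. By \eqref{eq:lip}, there is a $K_1=K_1(L,T)\ge1$ with
\begin{equation}\label{eq:liptrack}
\sn{\zeta^q-\zeta'^*}\le\norm{x_0-x_0'}+K_1\sn{\zeta^{q-1}-\zeta'^*}.
\end{equation}
Choose $q_0\ge1$ with $C_0C^{q_0}\le1/2$. The triangle inequality through $\zeta^{q_0}$ gives
\[
\sn{\zeta^*-\zeta'^*}\le\tfrac12\sn{\zeta^*-\zeta'^*}+q_0K_1^{q_0}\norm{x_0-x_0'} .
\]
Therefore $\sn{\zeta^*-\zeta'^*}\le2q_0K_1^{q_0}\norm{x_0-x_0'}$.

The first iteration changes $\zeta^0$ only at agents where $x_0$ and $x_0'$ differ. Each further iteration spreads the change by at most two edges. Thus $\zeta^q_S=\zeta'^*_S$ for $q=\lceil\ell/2\rceil$, and
\[
\sn{(\zeta'^*-\zeta^*)_S}\le\sn{\zeta^q-\zeta^*}\le2q_0K_1^{q_0}C_0\,C^{\ell/2}\norm{x_0-x_0'} .
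\]

(d)$\Rightarrow$(a). Taking $S=\V$ and $\ell=0$ shows that the optimal triple is unique and Lipschitz in $x_0$. Set $\kappa(t,x_0)=u^*(t;t,x_0)$. Tails of optimal solutions are optimal and start in $\X$, which gives (a).
\end{proof}

The Lipschitz bound in the step (c)$\Rightarrow$(d) does not depend on the form of the sweep. Consider any iteration that contains the control among its variables, has the optimal solutions as fixed points, and obeys an estimate like \eqref{eq:liptrack}. If it satisfies (c), the same argument gives (a). Within this class of algorithms, the regularity hypothesis is therefore necessary.

On slowly growing graphs, regularity in the Euclidean norm already gives bounds for each agent.

\begin{corollary}\label{cor:growth}
Suppose that Assumptions~\ref{as:data} and~\ref{as:reg} hold with $\nu=2$ on the region \eqref{eq:box}. Suppose that each ball of radius $\ell$ in the graph contains at most $b(\ell)$ agents, where $\log b(\ell)=o(\ell)$. Then Assumption~\ref{as:reg} holds with $\nu=\infty$, with a constant that depends only on $L_0,d,T,\bar x,M$ and the function $b$.
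\end{corollary}

\begin{proof}
Fix an agent $i$. Change $x_0$ into $x_0'$ successively on the spheres of radius $\ell=0,1,\dots$ around $i$. All intermediate states lie in the box $X_t$. By (d) with $\nu=2$ and $S=\{i\}$,
\[
|p_i(t,x_0)-p_i(t,x_0')|\le C_1\sum_{\ell\ge0}\theta^\ell\,b(\ell)^{1/2}\norm{x_0-x_0'}_\infty ,
\]
and the series converges.
\end{proof}

\subsection{Stability results}

Let $\Delta t\in(0,T]$ be any sampling time. At $t_k=k\Delta t$, the centralized MPC measures the plant state $\underline x_k=\underline x(t_k)$ and applies $u^*(\tau;0,\underline x_k)$ for $\tau\in[0,\Delta t)$. In closed loop, regularity is needed only near optimal trajectories.

\begin{assumption}\label{as:mpc}
There are sets $\mathcal D\subseteq X^\circ$ and positive constants $\delta,R,R_0,\alpha,\beta$ with the following properties.
\begin{itemize}
\item $X^\circ$ is star-shaped with respect to the origin, and $\norm x\le R$ on $X^\circ$. For each $x_0\in X^\circ$, the $\delta$-tube of the optimal trajectory from $(0,x_0)$ lies in $\X$.
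\item $\mathcal D$ contains the ball $\norm x\le R_0$. For $\underline x_0\in\mathcal D$, the centralized closed loop satisfies $\norm{\underline x(t)}\le\alpha e^{-\beta t}\norm{\underline x_0}$, and the $\delta$-ball around each $\underline x_k$ lies in $X^\circ$.
\end{itemize}
\end{assumption}

For $\nu=2$, exponential stability of the centralized MPC is usually obtained from a control Lyapunov function as terminal cost \cite{GK,BG}. Here its origin is irrelevant.

The DMPC starts each sampling step from $\zeta^0=0$ and runs $m$ stages of the sweep. In stage $j$, each agent uses $(j/m)\,\underline x_{k,i}$ as its initial state and continues from the last iterate. The first $m-1$ stages have $q_0$ iterations each, and the last stage has $q_1$. The resulting control is applied for $\tau\in[0,\Delta t)$. No stopping test, global communication, or feasible initial trajectory is needed.

\begin{theorem}\label{th:mpc}
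Suppose that Assumptions~\ref{as:data}--\ref{as:mpc} hold and that $\gamma\ge200L^3M$. For all $\alpha'>\alpha$ and $\beta'\in(0,\beta)$, there are $m,q_0,q_1$ such that the DMPC closed loop satisfies
\[
\norm{\underline x(t)}\le\alpha'e^{-\beta't}\norm{\underline x_0}\qquad\text{for all }t\ge0\text{ and }\underline x_0\in\mathcal D .
\]
These numbers depend only on $T,\Delta t,\bar x,\gamma,\alpha',\beta'$ and the constants in the assumptions. They do not otherwise depend on $N$ or on the graph.
\end{theorem}

\begin{proof}
Let $x_0\in X^\circ$. Let $\epsilon_j$ be the distance of the iterate from $\zeta^*(\cdot;0,jx_0/m)$ at the start of stage $j$. The optimal triple at the origin is zero, so \eqref{eq:sollip} gives $\epsilon_1\le K\norm{x_0}/m$. Choose $q_0$ with $C_0C^{q_0}\le1/2$, and choose $m\ge2KR/(c\,\delta)$. By Theorem~\ref{th:sweep}(ii) and induction,
\[
\epsilon_{j+1}\le\epsilon_j/2+K\norm{x_0}/m\le2K\norm{x_0}/m\le c\,\delta .
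\]
For any $\epsilon\in(0,1)$, a last stage with $q_1=O(1+\log(1/\epsilon))$ iterations therefore returns a control with
\begin{equation}\label{eq:relerr}
\sn{u-u^*(\cdot;0,x_0)}\le\epsilon\norm{x_0}.
\end{equation}

Choose a multiple $T_1$ of $\Delta t$ with $\alpha e^{-\beta T_1}\le\frac12\min\{e^{-\beta'T_1},R_0/R\}$. Let $\underline x$ and $\underline x^c$ be the distributed and the centralized closed loop from $\underline x_0\in\mathcal D$. As long as $\norm{\underline x_k-\underline x_k^c}\le\delta$, both states lie in $X^\circ$. By \eqref{eq:sollip} and \eqref{eq:relerr}, the applied controls then differ by at most $K\norm{\underline x_k-\underline x_k^c}+\epsilon\norm{\underline x_k}$. Gronwall's inequality and induction over the $T_1/\Delta t$ steps give
\[
\norm{\underline x(t)-\underline x^c(t)}\le K_2\,\epsilon\norm{\underline x_0},\qquad t\in[0,T_1],
\]
provided that $K_2\epsilon R\le\delta$. The constant $K_2$ is independent of $\epsilon$ and $N$. Choose $\epsilon$ such that also
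\[
K_2\epsilon\le\min\Big\{(\alpha'-\alpha)e^{-\beta'T_1},\ \tfrac12e^{-\beta'T_1},\ \tfrac12R_0/R\Big\}.
\]
The asserted bound then holds on $[0,T_1]$. Moreover, $\norm{\underline x(T_1)}\le e^{-\beta'T_1}\norm{\underline x_0}$ and $\norm{\underline x(T_1)}\le R_0$, so $\underline x(T_1)\in\mathcal D$. Repeating the argument on successive intervals of length $T_1$ completes the proof.
\end{proof}

For $\nu=\infty$, Theorem~\ref{th:mpc} covers initial states in which all agents are displaced by an amount that does not shrink with $N$.

\section{Examples}
\label{sec:examples}

\subsection{Convex networks}

Let the dynamics be linear, and let $l_i$ and $V_i$ be convex. Then $W(t,\cdot)$ is convex. For $\nu=2$, the gradient of $J(u;t,\cdot)$ is Lipschitz with a constant that depends only on $L_0,d,T$. Hence $W(t,\cdot)$ is also semiconcave with this constant. A convex semiconcave function has a Lipschitz gradient \cite[Section~3.3]{CS}, so Assumption~\ref{as:reg} holds on every region with $\nu=2$.

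On chains and grids, Corollary~\ref{cor:growth} gives the same for $\nu=\infty$. This covers the input-constrained spring-mass chain of \cite{BG} with uniformly bounded weights. For initial states in any fixed box, both schemes reach a prescribed accuracy for every mass in a number of iterations that does not depend on $N$.

\subsection{A nonconvex network on an arbitrary graph}

Let $a\ge0$ be arbitrary, $\varphi(s)=s/\sqrt{1+s^2}$, $r_i=u_i^2/2$, $V_i=\sqrt{1+x_i^2}-1$, and
\begin{align*}
\dot x_i&=u_i-a\sum_{j\in\N_i}\tanh(x_i-x_j),\qquad|u_i|\le1,\\
l_i&=\frac12\varphi(x_i)^2+\frac a2\sum_{j\in\N_i}\big(\varphi(x_i)-\varphi(x_j)\big)\tanh(x_i-x_j).
\end{align*}
Differentiating $V$ along trajectories gives $J=V(x_0)+\frac12\int_t^T\sum_i(u_i+\varphi(x_i))^2\dd\tau$. Thus $W=V$, and Assumption~\ref{as:reg} holds with $M=1$ for every graph, coupling strength, horizon and exponent $\nu$.

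The cost is nevertheless not convex in $u$. Take $t=0$, $x_{0,i}=1$ and the constant controls $u_i=\epsilon$. The second derivative of $J/N$ at $\epsilon=0$ equals $T+2^{-3/2}T^2-T^3/12$, which is negative for $T\ge7$. So the regularity hypothesis does not force convexity.

\subsection{Failure of a constant step size}
\label{ex:tree}

Let the graph be $40$-regular, and let $A$ be its adjacency matrix divided by $40$. Consider
\[
\dot x=1.7Ax+u,\qquad|u_i|\le1,\qquad l_i=0,\qquad r_i=u_i^2/2,\qquad V_i=50x_i^2,\qquad T=1,\qquad\nu=\infty .
\]
Put $\Psi(z)=\int_0^1e^{zs}\dd s$. Without input constraints, $p(1-\theta,x)=g_\theta(A)x$ for $\theta\in[0,1]$, where
\[
g_\theta(z)=\frac{100\,e^{3.4\theta z}}{1+100\,\theta\,\Psi(3.4\theta z)} .
\]

The function $\Psi$ takes no value in $(-\infty,0]$ on $|z|\le3.5$. It is positive on the real axis, and by symmetry it suffices to show that $\operatorname{Im}\Psi(a+\mathrm ib)=\int_0^1e^{as}\sin(bs)\dd s>0$ for $b>0$. This is clear for $b\le\pi$. For $\pi<b\le3.5$, we have $|a|<1.6$, so the weight $e^{as}$ varies by a factor less than $5$. The positive part of the sine has area $2/b$, and the negative part has area less than $0.07/b$. This proves the claim.

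Consequently, $g_\theta$ is holomorphic and bounded on $|z|\le1.02$, uniformly in $\theta$. By Cauchy's estimates, its Taylor coefficients have a uniformly bounded absolute sum. Since $A$ has norm one, $g_\theta(A)$ is bounded independently of the graph. The input constraints are therefore inactive for initial states in a small box of fixed size, and Assumption~\ref{as:reg} holds there. At $x_0=0$, Theorem~\ref{th:sweep}(ii) gives convergence with constants independent of $N$.

Now consider the classical sweep with exact states and costates and a constant step $\eta\in(0,1]$. Near $u^*=0$ this is the gradient method $u^+=u-\eta(u+\lambda)$. It multiplies the terminal state $x(1)$ by $g(A)$, where $g(z)=1-\eta(1+100\Psi(3.4z))$. Any small terminal state is generated by an initial control of comparable norm. A uniform estimate of the form \eqref{eq:conv} would thus bound $g(A)^q$ uniformly in $q$ and in the graph.

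For fixed $q$ and girth tending to infinity, the norm of $g(A)^q$ tends to its value on the infinite $40$-regular tree, as one sees by truncating the power series. Orient this tree so that each node has one parent and $39$ children. A function that is multiplied by the imaginary unit $\mathrm i$ in passing from parent to child is a bounded eigenfunction of $A$ with eigenvalue $0.95\,\mathrm i$. Finally,
\[
\operatorname{Re}g(0.95\,\mathrm i)=1-\eta\Big(1+100\,\frac{\sin3.23}{3.23}\Big)>1 .
\]
Hence no constant step size gives the classical sweep a bound for the worst agent that is independent of $N$.

\section{Conclusions}
\label{sec:concl}

For input-constrained control-affine networks of bounded degree with strongly convex input costs, linear convergence of the distributed optimizer need not be assumed separately from regularity of the centralized solution. On invariant regions, a Lipschitz optimal feedback for all remaining horizons is equivalent to global linear convergence of a damped neighbor-to-neighbor iteration and to exponential spatial decay. The equivalence is uniform in the number of agents. Regularity near the optimal trajectories from a star-shaped set suffices for a DMPC scheme with a fixed number of iterations to inherit exponential stability from the centralized MPC.

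The results are qualitative in one respect. The guaranteed step sizes and rates deteriorate exponentially with the horizon, and the choice of $\gamma$ requires a bound on $M$. It remains open whether the dependence on the horizon can be made polynomial when the optimal closed loop is contracting. State constraints are not covered.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:admm}}
\label{app:admm}

Define the copy operator by $(Ez)_{ji}=z_j$. Let $P$ be the orthogonal projection onto its range, which averages each block $j$, and let $Q=I-P$. Let $\Pi_x$ retain the entries $(j,j)$, and let $\Pi_v=I-\Pi_x$. Put $s=Ez+\eta\mu$. Since $P\mu=0$, we have $Ps=Ez$ and $Qs=\eta\mu$. The updates \eqref{eq:zmu} and the vector $g$ in \eqref{eq:localpmp} become
\begin{equation}\label{eq:dr}
s^+=Qs+(P-Q)y^+,\qquad g=\rho(s-y^+),
\end{equation}
where $+$ marks the new iterate.

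The map $P-Q$ is an isometry on each block. Consider $\mathcal R=Q+(P-Q)\Pi_v=P\Pi_v+Q\Pi_x$. On a block with $d_j=|\N_j|$ copies,
\[
|\mathcal Ry|^2=\frac{\big|\sum_{i\in\N_j}y_{ji}\big|^2}{d_j+1}+\frac{d_j}{d_j+1}|y_{jj}|^2\le\frac{d_j}{d_j+1}|y|^2 .
\]
Hence $\norm{\mathcal R}\le\vartheta:=\sqrt{d/(d+1)}<1$.

Associate $\xi,\pi,w$ with the control $u$ by \eqref{eq:w}. Define reference multipliers by $\bar\mu_{ji}=h_{ji}(E\xi,u,\pi)$ for $i\ne j$ and $\bar\mu_{jj}=-\sum_{i\in\N_j}\bar\mu_{ji}$. Then
\begin{equation}\label{eq:mubar}
Q\bar\mu=\bar\mu,\qquad h_{jj}(E\xi,u,\pi)-\bar\mu_{jj}=H_{x_j}(\xi,u,\pi),
\end{equation}
and $\bar\mu=\mu^*$ for $u=u^*$. The error measure is
\[
\Phi=\max\{\gn w,\gn\sigma\},\qquad\sigma=\rho(s-E\xi)-\bar\mu .
\]
For one iteration, put $\Delta u=u^+-u$, $\Delta\xi=\xi^+-\xi$, $\Delta\kappa=\kappa(\tau,\xi^+)-\kappa(\tau,\xi)$, and
\begin{gather*}
\phi=\rho(y^+-E\xi^+),\qquad\tilde\sigma=\rho(s-E\xi^+)-\bar\mu^+,\qquad e=\lambda^+-\pi^+,\\
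\psi=h(y^+,u^+,\lambda^+)-h(E\xi^+,u^+,\pi^+),\qquad\chi=\tilde u^+-\hat u(\xi^+,\pi^+).
\end{gather*}
By \eqref{eq:dr}, $g=\tilde\sigma+\bar\mu^+-\phi$. Inserting this in \eqref{eq:localpmp} and using \eqref{eq:mubar} gives
\begin{align}
\Pi_v\phi&=\Pi_v(\tilde\sigma-\psi),\label{eq:a1}\\
-\dot\lambda_j^+&=H_{x_j}(\xi^+,u^+,\pi^+)+(\psi-\tilde\sigma+\phi)_{jj}.\label{eq:a2}
\end{align}
The control update gives
\begin{equation}\label{eq:a3}
\rho\,\Delta u=\chi+\Delta\kappa-w,\qquad w^+=(1-\eta)(w-\Delta\kappa)+\eta\chi .
\end{equation}
Finally, \eqref{eq:dr}, \eqref{eq:mubar} and \eqref{eq:a1} give
\begin{equation}\label{eq:a4}
\sigma^+=Q\tilde\sigma+(P-Q)\phi=\mathcal R\tilde\sigma+(P-Q)(\Pi_x\phi-\Pi_v\psi).
\end{equation}

Collect the error terms in two finite sums,
\begin{align*}
\mathcal S&=\gn\phi+\gn{\tilde\sigma}+\gn{\rho\Delta u}+\gn{w^+},\\
\mathcal Z&=\gn{\rho\Delta\xi}+\gn{\Pi_x\phi}+\gn{\tilde\sigma-\sigma}+\gn e+\gn\psi+\gn\chi .
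\end{align*}
Let $\gamma\ge2L$. Recall that $\eta\le1/\gamma$ and that $K$ does not depend on $\gamma$. The terms of $\mathcal Z$ are bounded as follows.
\begin{itemize}
\item By \eqref{eq:dxi}, $\gn{\rho\Delta\xi}\le K\mathcal S/\gamma$.
\item The states $x^+$ and $\xi^+$ have the same initial value and control, and $\|\dot x^+-\dot\xi^+\|\le K\eta\norm\phi$. By \eqref{eq:volterra}, $\gn{\Pi_x\phi}\le K\mathcal S/\gamma$.
\item We have $\tilde\sigma-\sigma=-\rho E\Delta\xi-(\bar\mu^+-\bar\mu)$ and $\norm{\bar\mu^+-\bar\mu}\le K(\norm{\Delta\xi}+\norm{\Delta u})$. Hence $\gn{\tilde\sigma-\sigma}\le K\mathcal S/\gamma$.
\item By \eqref{eq:a2} and \eqref{eq:pi}, $\norm{\dot e}\le K(\norm\psi+\norm{\tilde\sigma}+\norm\phi+\norm{w^+})$. Also, $\norm{e(T)}\le L\eta_T\norm{\Pi_x\phi(T)}$, where $\Pi_x\phi$ is continuous. By \eqref{eq:volterra}, $\gn e\le K(\mathcal S+\mathcal Z)/\gamma$.
\item Since $\norm{\pi^+}_\infty\le\Lambda$, Appendix~\ref{app:lip} gives $\norm\psi+\norm\chi\le K(\norm e+\eta\norm\phi)$.
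\end{itemize}
Altogether, $\mathcal Z\le K(\mathcal S+\mathcal Z)/\gamma$. On the other hand, $\norm{\Delta\kappa}\le K\eta\norm{\rho\Delta\xi}$ together with \eqref{eq:a1} and \eqref{eq:a3} shows that $\mathcal S\le K(\Phi+\mathcal Z)$. For sufficiently large $\gamma$, it follows that $\mathcal Z\le K\Phi/\gamma$.

Now \eqref{eq:a3} and \eqref{eq:a4} yield
\[
e^{\gamma\tau}\norm{w^+(\tau)}\le\Big(1-\eta(\tau)+\frac K\gamma\eta(\tau)\Big)\Phi,\qquad\gn{\sigma^+}\le\Big(\vartheta+\frac K\gamma\Big)\Phi .
\]
Choose $\gamma_0$ such that, in addition, $K/\gamma_0\le(1-\vartheta)/2$ and $1/\gamma_0\le1-\vartheta$. Then $\Phi^+\le(1-\eta(0)/2)\Phi$, with $\eta(0)=e^{-2\gamma T}/\gamma$.

It remains to compare $\Phi$ with the error. We have
\[
\sigma=\rho E(z-x^*)+(\mu-\mu^*)-\rho E(\xi-x^*)-(\bar\mu-\mu^*).
\]
The first two terms lie in the ranges of $P$ and $Q$, respectively. By \eqref{eq:equivnorm}, the last two are bounded by a constant times $\sn w$. Thus each of $\Phi$ and $\sn{(u-u^*,z-x^*,\mu-\mu^*)}$ is bounded by a constant multiple of the other, where the constant may depend on $\gamma$. This proves the theorem.\qed

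\subsection{Lipschitz bounds}
\label{app:lip}

The costate enters $H_x$ and $h$ through products $B^\top\lambda_i$, where $B$ is a block of the Jacobian of $f_i$. It enters $\hat u_i$ through the same kind of product with $B=G_i$. By strong convexity of $r_i$, the minimizer $\hat u_i$ is an $L_0$-Lipschitz function of $G_i^\top\lambda_i$. In every case $B$ is bounded and Lipschitz, and
\[
|B^\top\lambda_i-B'^\top\lambda_i'|\le|B|\,|\lambda_i-\lambda_i'|+\Lambda\,|B-B'|\qquad\text{if }|\lambda_i'|\le\Lambda .
\]
Therefore, block $i$ of each difference in \eqref{eq:lip} is bounded by a constant times the sum of the argument differences over the agents within distance two of $i$. The matrix that forms these sums has row and column sums at most $(d+1)^2$. Its norm on $\ell^\nu$ is thus at most $(d+1)^2$ for every $\nu\in[1,\infty]$. This proves \eqref{eq:lip}. The same argument applies to $f_i$, $h$ and $\hat u_i$ as functions of the copies $y$.

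\begin{thebibliography}{99}
\bibitem{BG} A. Bestler and K. Graichen. Distributed model predictive control for continuous-time nonlinear systems based on suboptimal ADMM. arXiv:1706.09599, 2017.
\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{CF} N. Caroff and H. Frankowska. Conjugate points and shocks in nonlinear optimal control. \emph{Trans. Amer. Math. Soc.} 348, 1996.
\bibitem{CCD} J.-F. Chassagneux, D. Crisan, and F. Delarue. Numerical method for FBSDEs of McKean--Vlasov type. \emph{Ann. Appl. Probab.} 29, 2019.
\bibitem{CL} F. L. Chernousko and A. A. Lyubushin. Method of successive approximations for solution of optimal control problems. \emph{Optimal Control Appl. Methods} 3, 1982.
\bibitem{Delarue} F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. \emph{Stochastic Process. Appl.} 99, 2002.
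\bibitem{FixedADMM} Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.
\bibitem{Graichen12} K. Graichen. A fixed-point iteration scheme for real-time model predictive control. \emph{Automatica} 48, 2012.
\bibitem{GK} K. Graichen and A. Kugi. Stability and incremental improvement of suboptimal MPC without terminal constraints. \emph{IEEE Trans. Automat. Control} 55, 2010.
\bibitem{GrueneSperl} L. Gr\"une and M. Sperl. Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems. arXiv:2602.05020, 2026.
\bibitem{LiYuan} B. Li and Y. Yuan. Convergent proximal multiblock ADMM for nonconvex dynamics-constrained optimization. arXiv:2506.17405, 2025.
\bibitem{McAsey} M. McAsey, L. Mou, and W. Han. Convergence of the forward-backward sweep method in optimal control. \emph{Comput. Optim. Appl.} 53, 2012.
\bibitem{PVGadmm} M. Pierer von Esch, A. V\"olz, and K. Graichen. Asynchronous ADMM for nonlinear continuous-time systems. \emph{Optimal Control Appl. Methods}, 2024.
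\bibitem{PVG24} M. Pierer von Esch, A. V\"olz, and K. Graichen. Sensitivity-based distributed model predictive control for nonlinear systems under inexact optimization. arXiv:2406.03134, 2024.
\bibitem{PVG26} M. Pierer von Esch, A. V\"olz, and K. Graichen. Asynchronous sensitivity-based distributed NMPC. arXiv:2607.03412, 2026.
\bibitem{Scattolini} R. Scattolini. Architectures for distributed and hierarchical model predictive control: a review. \emph{J. Process Control} 19, 2009.
\bibitem{SAZ} S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{Shin} S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. arXiv:2204.05551, 2022.
\bibitem{Stewart} B. T. Stewart, S. J. Wright, and J. B. Rawlings. Cooperative distributed model predictive control for nonlinear systems. \emph{J. Process Control} 21, 2011.
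\bibitem{Stomberg} G. Stomberg, A. Engelmann, M. Diehl, and T. Faulwasser. Decentralized real-time iterations for distributed NMPC. arXiv:2401.14898, 2024.
\bibitem{Zanelli} A. Zanelli, Q. Tran-Dinh, and M. Diehl. A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. arXiv:2004.08578, 2020.
\end{thebibliography}

\end{document}
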